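# One Cut per Parameter Stabilizes Every Well-Posed Regular Linear Optimization Problem on a Cube

Claude

*Autonomous unpublished manuscript*

The optimal solution of a parametric linear problem may have jumps that survive all small perturbations of the data. We ask how many almost redundant inequalities must be added to remove them. The problems are assumed well-posed: they have independent equalities, a Slater point, a nonempty bounded solution set and a nonconstant objective. For continuous data on a compact metric space of dimension $p$, we show that $p+1$ such cuts make the solution unique and strongly stable for all parameter values. For $C^1$ data on a $p$-dimensional cube, $p$ cuts suffice for every Kojima-regular problem and for a Baire-generic problem. Both bounds are attained for each $p\ge1$, and neither depends on the number of variables or constraints.

## 0. Introduction

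The singularities of generic one-parametric optimization problems were described in [8, 10]. For linear problems, Pateva [16] proved that regularity in the sense of Kojima is generic. A regular problem has four types of stationary solutions. Type 1 is nondegenerate. At Types 2 and 3 a whole edge is optimal, and the solution may jump along it. At Type 4 the active constraints are linearly dependent. Remark 2.4 of [16] observes that this list is minimal, since each type persists under small perturbations.

Such jumps matter, for example, when the solution serves as a feedback law (cf. [13]). One can add a nonlinear term to the objective [12]. One can also shrink the feasible set to a moving ball, as is done for quadratic problems in [1]. Both remedies leave the class of linear problems. Smooth or continuous selections of the original solutions are obtained locally [11] or under further hypotheses [7]. The obvious linear remedy confines the solution to a moving simplicial cone. It needs as many new inequalities as the feasible set has dimensions.

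The minimality in [16] refers to a fixed number of constraints. Yet every solvable problem has the redundant constraint $c(t)x\ge v(t)$, where $v$ is the optimal value. So it is natural to ask whether Types 2 and 3 are still unavoidable when a few slightly perturbed copies of this constraint may be added, and how many copies are needed.

We answer this for well-posed problems (Definition 1.1) with any finite number of parameters. The original data are left unchanged.

- For continuous data on a compact metric space of dimension $p$, $p+1$ cuts give strong stability at every parameter value (Theorem 2.2).
- For $C^1$ data on $[0,1]^p$, $p$ cuts suffice for all regular problems and for generic problems. The new solution is Lipschitz (Theorem 2.3).
- For $p\ge1$ neither number can be lowered (Theorem 3.1).

In particular, one cut removes all points of Types 2 and 3 from a well-posed regular problem on $[0,1]$. If no point satisfies all constraints with equality, one new variable removes all points of Type 4 instead (Corollary 2.5). I know of no earlier bound of this kind that is independent of the number of variables. The results concern existence, and no efficient construction is claimed.

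## 1. Preliminaries

Let $T$ be a nonempty compact metric space. A problem is a tuple $\sigma=(c,D,q,A,b)$ of continuous mappings on $T$. Here $c(t)$ is a row vector, $D(t)$ is an $l\times n$ matrix and $A(t)$ is an $m\times n$ matrix. It defines

$$PL_\sigma(t):\quad \text{minimize } c(t)x \text{ over } M_\sigma(t)=\{x\in\mathbb R^n: D(t)x=q(t),\ A(t)x\le b(t)\}.$$

We write $v(t)$ for the optimal value, put $d=n-l$, and often omit $t$.

A *dual point* is a pair of row vectors $(\lambda,y)$ with $y\ge0$ and $c+\lambda D+yA=0$. Its *support* is $\{j:y_j>0\}$. It is *short* if its support has fewer than $d$ elements. It is a *multiplier* if $-\lambda q-yb=v$. Equivalently, the inequalities in its support are active at one, and then at every, optimal solution.

**Definition 1.1.** The problem is *well-posed* if for every $t$:

- (W1) $D$ has rank $l$, and some $x$ satisfies $Dx=q$, $Ax<b$ (a Slater point);
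- (W2) the set of optimal solutions is nonempty and bounded;
- (W3) $c$ is not in the row space of $D$.

**Remark 1.2.** We use the following standard facts (cf. [3, 17]). The data satisfying (W1)–(W3) form an open set, on which the optimal value is continuous. On this set the multipliers, and for each fixed $a\ge0$ the feasible points with $cx\le v+a$, form nonempty, locally uniformly bounded sets with closed graphs.

**Definition 1.3.** Let $\sigma$ be well-posed. We denote by $Z_\sigma$ the set of $t$ at which a short multiplier exists. We denote by $Z^*_\sigma$ the set of $t$ at which some optimal solution has more than $d$ active inequalities. The problem is *strongly stable* if $Z_\sigma=\emptyset$.

The absence of short multipliers is Nürnberger's condition [15, 4]. It is also the form that Kojima's criterion for strong stability [9] takes for linear problems.

**Lemma 1.4.** *Let $\sigma$ be well-posed.*

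a) *The set $Z_\sigma$ is closed. If $N\supset Z_\sigma$ is open, then $Z_{\sigma'}\subset N$ for all $\sigma'$ uniformly close to $\sigma$. In particular, strong stability is an open property.*

b) *Let $\sigma$ be strongly stable. For $|B|=d$ let $T_B$ be the set of $t$ having a multiplier with support $B$. The sets $T_B$ are closed and cover $T$. On $T_B$ the rows of $D$ and $A_B$ are linearly independent. The optimal solution $x(t)$ is unique and continuous, and it is Lipschitz if $T$ is a cube and the data are $C^1$.*

Proof. By Remark 1.2, short multipliers of a convergent sequence of well-posed data accumulate at a short multiplier of the well-posed limit. This gives a).

For b), suppose that the rows of $D$ and those in the support of a multiplier are dependent. By (W1) the dependence involves a row of $A$. Adding a suitable multiple of it gives a multiplier with smaller support. So a multiplier of minimal support has exactly $d$ positive components, and the $T_B$ cover $T$. The same reduction proves the independence on $T_B$. A limit of multipliers with support $B$ is not short, so it again has support $B$. Thus $T_B$ is closed.

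On $T_B$ every optimal solution satisfies the nonsingular system $Dx=q$, $A_Bx=b_B$. Hence it is unique, and it is continuous by Remark 1.2. The inverse of this system is bounded on $T_B$, so $x$ is Lipschitz there if the data are $C^1$. Every segment in the cube is covered by the finitely many closed sets $T_B$, so $x$ is Lipschitz on the cube. ∎

**Definition 1.5.** An *$\varepsilon$-cut* is an inequality
$$(c(t)+u(t))x\ \ge\ v(t)+\eta(t),$$
where $u$ and $\eta$ are continuous, $\|u(t)\|<\varepsilon$ and $|\eta(t)|<\varepsilon$. The *cut number* $\kappa(\sigma)$ is the least $k$ such that, for every $\varepsilon>0$, adding at most $k$ suitable $\varepsilon$-cuts gives a well-posed, strongly stable problem.

Fix a well-posed $\sigma$. Let $S(t)=\{x\in M_\sigma(t):cx\le v+1\}$, and let $R\ge1$ bound the norms of the points of all $S(t)$. There is a continuous Slater point $x^0(t)$ with $cx^0<v+1$. It exists locally by (W1), and a partition of unity joins the local choices. By (W3) it is never optimal, so
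$$\delta_0=\tfrac15\min_{t\in T}\,(cx^0-v)\in(0,\tfrac15).$$

Let $0<\delta\le\delta_0$. Let $U:T\to\mathbb R^{k\times n}$ be continuous, with rows satisfying $\|u_i(t)\|<\delta/R$. For $\eta\in\mathbb R^k$ we denote by $PL(t,\eta)$ the problem $PL_\sigma(t)$ with the cuts $(c+u_i)x\ge v+\eta_i$, $i=1,\dots,k$. We write its optimal value as $v(t)+V(t,\eta)$. The function $V$ takes values in $[0,\infty]$ and is convex in $\eta$. Put $\Omega=(-\infty,3\delta)^k$.

**Lemma 1.6.**

a) *For $\eta\in\Omega$ the cuts remove only points with $cx<v+4\delta$. The problem $PL(t,\eta)$ is well-posed and $V(t,\eta)\le4\delta$.*

b) *On $T\times\Omega$ the function $V$ is continuous and the multipliers are uniformly bounded.*

c) *If $\eta\in\mathbb R^k$ and $V(t,\eta)\le\delta$, then $\eta_i<2\delta$ for all $i$.*

d) *If $\eta\in\Omega$ and $\eta_i\le-\delta$, then the $i$-th cut is inactive at all optimal solutions. Deleting it changes neither the solutions nor, apart from a zero component, the multipliers.*

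Proof. On $S(t)$ we have $|u_ix|<\delta$. This proves c). It also shows that for $\eta\in\Omega$ the points of $S(t)$ with $cx\ge v+4\delta$ satisfy the cuts.

Let $x$ be feasible with $h=cx-v>1$. Then $x=hx'-(h-1)x^*$, where $x^*$ is optimal and $x'\in S(t)$. Hence
$$(c+u_i)x-v>h-(2h-1)\delta\ge1-\delta>3\delta,$$
and $x$ satisfies the cuts too.

The point $x^0$ has slack greater than $\delta$ in each cut. The segment from $x^*$ to $x^0$ contains a point with $cx=v+4\delta$. This gives a), and the continuity of $V$ follows from Remark 1.2.

Let $(\lambda,y,z)$ be a multiplier, where $z$ belongs to the cuts. Then
$$y(b-Ax^0)+\sum_i z_i\big((c+u_i)x^0-v-\eta_i\big)=cx^0-v-V\le1 .$$
All slacks here are uniformly positive, so $y$ and $z$ are bounded. Then $\lambda$ is bounded by (W1). This proves b).

A cut with $\eta_i\le-\delta$ holds strictly on $S(t)$. That set contains the optimal solutions both with and without this cut, which gives d). ∎

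**Definition 1.7** ([10, 16]). Let $T=[0,1]^p$, and let the data be $C^1$ near $T$. Consider an optimal solution with active set $J_0$ and a multiplier with support $J_+$. The problem is *regular* if at every such pair the system
$$c+\lambda D+y_{J_+}A_{J_+}=0,\qquad Dx=q,\qquad A_{J_0}x=b_{J_0}$$
has a Jacobian of full row rank with respect to $(x,\lambda,y_{J_+},t)$.

This is the condition that $0$ be a regular value of Kojima's mapping, written out on the smallest cell face containing the point.

**Lemma 1.8.** *If $\sigma$ is well-posed and regular, then $Z_\sigma$ and $Z^*_\sigma$ have Lebesgue measure zero.*

Proof. The first $n$ equations do not involve $x$, and the others do not involve $(\lambda,y)$. If $|J_+|<d$, then $(\lambda,y_{J_+},t)$ is a regular zero of $n$ equations in at most $n-1+p$ unknowns. If $|J_0|>d$, then $(x,t)$ is a regular zero of at least $n+1$ equations in $n+p$ unknowns. In both cases the regular zeros form $C^1$ manifolds of dimension at most $p-1$. Their projections to the cube are null. ∎

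**Remark 1.9.** We write $\dim$ for covering dimension, with $\dim\emptyset=-1$. Three results from topology are needed.

- **(T1)** If $\dim T\le p$, every closed set has arbitrarily small open neighbourhoods whose boundaries have dimension at most $p-1$ [5].
- **(T2)** If $\dim T\ge p\ge1$, there are pairs of disjoint closed sets $F_i^-,F_i^+$, $i=1,\dots,p$, with the following property. Any continuous functions $f_1,\dots,f_p$ with $f_i<0$ on $F_i^-$ and $f_i>0$ on $F_i^+$ have a common zero [5]. In the cube one may take opposite facets.
- **(T3)** Let $Y$ be compact metric with $\dim Y\le k-1$. Let $O\subset Y\times\mathbb R^\nu$ be open, with every fibre nonempty and $(k-2)$-connected. Then $O$ contains the graph of a continuous mapping.

Statement (T3) is Michael's selection theorem [14, Theorem 1.2], applied to the fibres as closed subsets of the completely metrizable space $O$. Lower semicontinuity and equi-local connectedness hold because $O$ is open.

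A subset of a Baire space is *generic* if it contains a countable intersection of open dense sets. The next lemma is a general position statement of a known kind (cf. [6]).

**Lemma 1.10.** *Let $k\ge1$, and let $Y\subset T$ be closed with $\dim Y\le k-1$. Let $Q\subset\mathbb R^{\nu-k}$ be open. Let $\Phi:T\times Q\to\mathbb R^\nu$ be continuous, and $C^1$ in its second argument. Then the mappings $f\in C(T,\mathbb R^\nu)$ with $f(t)\notin\Phi(t,Q)$ for all $t\in Y$ form a generic set.*

Proof. Exhaust $Q$ by compact sets $Q'$. The condition "$f(t)\notin\Phi(t,Q')$ for all $t\in Y$" is open. To prove it dense, fix $f$ and $\rho>0$ and put
$$O=\{(t,\omega)\in Y\times\mathbb R^\nu:\ \|\omega-f(t)\|<\rho,\ \omega\notin\Phi(t,Q')\}.$$
This set is open, and each fibre is a ball minus a compact null set.

A sphere of dimension $i\le k-2$ in a fibre can be smoothed and filled by a smooth disc in the ball. Since $(i+1)+(\nu-k)<\nu$, almost every small translate of the disc misses $\Phi(t,Q')$. A small translation moves the sphere within the fibre. So the fibres are $(k-2)$-connected.

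Now (T3) gives a mapping $g$ on $Y$ with graph in $O$. Extend $g-f$ to $T$ with norm less than $\rho$ and add the extension to $f$. ∎

## 2. Stabilization by cuts

For $U\in\mathbb R^{k\times n}$, the dual points of the cut problem are the triples $w=(\lambda,y,z)$ with $y,z\ge0$ and
$$\Big(1-\sum_i z_i\Big)c+\lambda D+yA=zU. \tag{1}$$
They do not depend on $\eta$. Let $\Lambda(t,U)\subset\mathbb R^k$ be the linear span of the $z$-parts of all short dual points.

**Lemma 2.1.** *There are finitely many mappings $\Phi:T\times Q\to\mathbb R^{kn+k}$, with $Q\subset\mathbb R^{kn}$ open, such that every pair $(U,\psi)$ with $\psi\in\Lambda(t,U)$ lies in one of the sets $\Phi(t,Q)$. Each $\Phi$ is continuous, and smooth in its second argument. It is $C^1$ in both arguments for $C^1$ data on a cube.*

Proof. Write $\psi=\sum_{a=1}^r\mu_az^a$, where $0\le r\le k$ and $w^1,\dots,w^r$ are short dual points with linearly independent parts $z^a$. Fix $r$, and for each $a$ fix a set of $d-1$ indices containing the support of $w^a$. Fix also a set $I$ of $r$ indices for which the matrix $(z_i^a)_{i\in I}$ is nonsingular. There are finitely many such choices.

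Take as variables:

- the $l+d-1=n-1$ permitted coordinates of each $w^a$;
- the $r$ numbers $\mu_a$;
- the $k-r$ rows of $U$ outside $I$.

These are $r(n-1)+r+(k-r)n=kn$ real variables. Let $Q$ be the open set on which $(z_i^a)_{i\in I}$ is nonsingular. On $Q$ the equations (1) for $w^1,\dots,w^r$ determine the remaining rows of $U$ by Cramer's rule. Together with the formula for $\psi$, this defines $\Phi$. ∎

**Theorem 2.2.** *Let $\sigma$ be a well-posed problem on a compact metric space $T$ of finite dimension. Then*
$$\kappa(\sigma)\le\max\{\dim T,\ 1+\dim Z_\sigma\}\le\dim T+1 .$$
*The cuts can be chosen inactive outside any given neighbourhood of $Z_\sigma$.*

Proof. We may assume that $Z=Z_\sigma$ is nonempty. Let $k$ be the stated maximum. Given $\varepsilon$, fix $0<\delta\le\delta_0$ with $2\delta<\varepsilon$.

Each short dual point defines an affine minorant of $V(t,\cdot)$. We shall choose, continuously in $t$, a point on the graph of $V(t,\cdot)$ that none of these minorants touches.

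*Choice of the normals.*

By (T1) there are open sets $N_j\supset Z$, lying within distance $1/j$ of $Z$, with $\dim\partial N_j\le k-1$. Also $\dim Z\le k-1$. Apply Lemma 1.10 to each of these closed sets and to each mapping of Lemma 2.1. By Baire's theorem we obtain continuous $U$ and $\psi$ with $\|u_i(t)\|<\delta/R$ and $\psi_i(t)>0$ on $T$, such that
$$\psi(t)\notin\Lambda(t,U(t))\quad\text{for all } t\in Y:=Z\cup\bigcup_j\partial N_j. \tag{2}$$

From now on $U$ is fixed. For a dual point $w$ put
$$\ell_w(t,\eta)=-\lambda q-yb+\Big(\sum_i z_i-1\Big)v+z\eta .$$
By duality $\ell_w\le V$, with equality exactly when $w$ is a multiplier of $PL(t,\eta)$.

By Lemma 1.6 b), one closed ball contains all multipliers for $(t,\eta)\in T\times\Omega$. Let $W(t)$ be the set of short dual points in this ball. The graph of $W$ is compact. Define the convex set
$$K(t)=\{(\eta,\gamma)\in\mathbb R^{k+1}:\ \gamma<\delta,\ \ \gamma>\ell_w(t,\eta)\text{ for all }w\in W(t)\}.$$
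Let $\eta^0=(-\delta,\dots,-\delta)$ and $e=(\eta^0,\delta/2)$. Lemma 1.6 d) gives $V(t,\eta^0)=0$. So $e$ lies in $K(t)$ and strictly above the graph of $V(t,\cdot)$.

*Points of $K(t)$ below the graph.*

For $s\in[0,1]$ let $K(t,s)$ be the convex set of points of $K(t)$ satisfying
$$(1-s)\sum_i\psi_i(t)(2\delta-\eta_i)+s\gamma<0 . \tag{3}$$
Each such point has $V(t,\eta)>\gamma$. Otherwise $0\le V\le\gamma<\delta$, and by Lemma 1.6 c) the left side of (3) would be nonnegative.

Since the graph of $W$ is compact, a fixed point $(\eta,\gamma)$ belongs to $K(t,s)$ for an open set of pairs $(t,s)$. Hence $G=\{(t,s):K(t,s)\ne\emptyset\}$ is open in $T\times[0,1]$. It has two further properties.

i) $Y\times[0,1)\subset G$. For $t\in Y$, condition (2) gives $\zeta\in\mathbb R^k$ with $\psi(t)\zeta>0$ and $z\zeta=0$ for all $z\in\Lambda(t,U(t))$. The ray $e+\rho(\zeta,0)$, $\rho\ge0$, stays in $K(t)$, because every $\ell_w$ with $w\in W(t)$ is constant along it. For $s<1$ and large $\rho$ it satisfies (3). This step is a polar form of the device in Balinski's proof [2], where a hyperplane is passed through the vertices to be avoided.

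ii) $(T\setminus Z)\times\{1\}\subset G$. For $t\notin Z$ the problem $PL(t,\eta^0)$ has no short multiplier. So $\ell_w(t,\eta^0)<0$ for all $w\in W(t)$, and $(\eta^0,-a)\in K(t,1)$ for small $a>0$. By compactness, one $a$ serves all $t$ in a given compact subset of $T\setminus Z$.

*Globalization.*

By i) and the openness of $G$, we have $\overline N\times\{0\}\subset G$ for $N=N_j$ with $j$ large. We may also assume that $\overline N$ lies in the prescribed open neighbourhood $N^*$ of $Z$.

The boundary $\partial N$ lies in $Y\setminus Z$, so i) and ii) give $\partial N\times[0,1]\subset G$. Hence $N'\times[0,1]\subset G$ for some open $N'\supset\partial N$. Choose a continuous $s:T\to[0,1]$ with $s=0$ on $\overline N\setminus N'$ and $s=1$ on $T\setminus N$. Then $K(t,s(t))\ne\emptyset$ for every $t$.

A point of $K(t,s(t))$ remains in this set for nearby parameters, and the sets are convex. A partition of unity therefore gives a continuous mapping $\xi(t)\in K(t,s(t))$. On $T\setminus\overline N$ we use the local choice $(\eta^0,-a)$, and we cover $\overline N$ by open subsets of $N^*$. Then $\xi=(\eta^0,-a)$ outside $N^*$.

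*Choice of the right-hand sides.*

For $\alpha\in[0,1]$ put
$$(\eta_\alpha,\gamma_\alpha)=(1-\alpha)e+\alpha\,\xi(t),\qquad h(t,\alpha)=V(t,\eta_\alpha)-\gamma_\alpha .$$
The function $h$ is convex in $\alpha$, and $h(t,0)<0<h(t,1)\le\infty$.

Since $\gamma_\alpha<\delta$, Lemma 1.6 c) shows that $h\le0$ implies $\eta_\alpha\in(-\infty,2\delta)^k$. By Lemma 1.6 b), the set $\{h\le0\}$ is therefore closed, and $h$ is finite and continuous near it. So $h(t,\cdot)$ has a unique zero $\alpha(t)\in(0,1)$ and changes sign there. It follows that $\alpha(t)$ is continuous.

Put $\eta(t)=\eta_{\alpha(t)}$. The point $(\eta(t),V(t,\eta(t)))$ lies between $e$ and $\xi(t)$, hence in $K(t)$. Thus
$$V(t,\eta(t))>\ell_w(t,\eta(t))\quad\text{for all } w\in W(t).$$
A short multiplier of $PL(t,\eta(t))$ would belong to $W(t)$ and give equality. So there is none.

Finally replace each $\eta_i(t)$ by $\max\{\eta_i(t),-\delta\}$. By Lemma 1.6 d) the multipliers do not change. Now $|\eta_i|<2\delta$, so we have $k$ $\varepsilon$-cuts giving a well-posed, strongly stable problem. Outside $N^*$ we have $\eta=\eta^0$, and the cuts are inactive. ∎

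**Theorem 2.3.** *Let $T=[0,1]^p$, $p\ge1$, and let $\mathfrak W$ be the set of well-posed problems with $C^1$ data, in the $C^1$-topology. Let $\mathfrak W_0$ consist of those for which $Z_\sigma$ has measure zero.*

a) *The set $\mathfrak W_0$ is generic in $\mathfrak W$ and contains all regular problems of $\mathfrak W$.*

b) *For $\sigma\in\mathfrak W_0$ we have $\kappa(\sigma)\le p$. For each $\varepsilon$, almost every sufficiently small choice of constant vectors $u_1,\dots,u_p$ can be completed by polynomial right-hand sides to stabilizing $\varepsilon$-cuts. The solution of the cut problem is Lipschitz.*

Proof. The regular problems belong to $\mathfrak W_0$ by Lemma 1.8.

*Density of $\mathfrak W_0$.* Fix $t$. The vectors $\bar c$ for which $c(t)+\bar c$ lies in the span of the rows of $D(t)$ and of $d-1$ rows of $A(t)$ form a null set. By Fubini's theorem, for almost every $\bar c$ this happens only on a null set of $t$. So almost every small constant shift of the objective gives a problem in $\mathfrak W_0$.

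*Genericity.* By Lemma 1.4 a) and the outer regularity of Lebesgue measure, the problems with $\operatorname{meas}Z_\sigma<1/j$ form an open set. The intersection of these sets is $\mathfrak W_0$. This proves a).

*The cuts.* In the proof of Theorem 2.2 take $k=p$, and let each $N_j$ be a finite union of relatively open balls. Then $Y$ is null. The mappings $\Phi$ of Lemma 2.1 are now $C^1$ mappings between spaces of the same dimension $pn+p$, so the sets $\Phi(Y\times Q)$ are null.

Hence almost every constant pair $(U,\psi)$ satisfies (2). For almost every $U$ we can therefore take $\psi>0$, and the rest of that proof applies unchanged. By Lemma 1.4 a) we may replace each $v+\eta_i$ by a uniformly close polynomial. Lemma 1.4 b) gives the Lipschitz property. ∎

Since the original data are not altered, these results can be dualized.

**Theorem 2.4.** *Let $\sigma$ be a well-posed problem on a compact metric space $T$ of finite dimension. Suppose that the system $Dx=q$, $Ax=b$ is unsolvable for every $t$. For every $\varepsilon>0$ one can add at most $\max\{\dim T,1+\dim Z^*_\sigma\}$ nonnegative variables, with continuous columns and costs, so that for all $t$:*

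- *the optimal value lies in $[v-\varepsilon,v]$;*
- *at every optimal solution the active constraints, including the new sign constraints, are linearly independent.*

*For a regular problem on $[0,1]^p$, $p$ variables with $C^1$ data suffice.*

Proof. Let $\sigma^*$ be the problem of minimizing $\lambda q+yb$ subject to $\lambda D+yA=-c$, $y\ge0$.

By (W2), no $x\ne0$ satisfies $Dx=0$, $Ax\le0$, $cx\le0$. Hence the $n$ equalities of $\sigma^*$ are independent, and by Stiemke's theorem they have a solution with $y>0$. The solution set of $\sigma^*$ is nonempty and bounded by Remark 1.2. The extra hypothesis is (W3) for $\sigma^*$. So $\sigma^*$ is well-posed, and the number $d$ for it is $m-d$.

Its multipliers correspond to the optimal solutions $x$ of $\sigma$, the support being the set of positive slacks. Thus $Z_{\sigma^*}=Z^*_\sigma$. Apply Theorem 2.2 to $\sigma^*$, or in the regular case Lemma 1.8 and Theorem 2.3 b). We obtain $k$ stabilizing cuts $\lambda q^i+yb^i\ge\beta_i$. The dual of the cut problem is
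$$\min\Big\{cx-\sum_i\beta_iz_i:\ Dx+\sum_i z_iq^i=q,\ \ Ax+\sum_i z_ib^i\le b,\ \ z\ge0\Big\}.$$
For sufficiently small cuts its value lies in $[v-\varepsilon,v]$, by Lemma 1.6 a).

By strong stability, each optimal $(x,z)$ has at least $m-d$ inactive inequalities. So it has at most $n+k$ active constraints, counting the equalities. The solution set is a polytope by Remark 1.2. At a vertex the active constraints have rank $n+k$ and are therefore independent. At any other solution they form a subset of those active at some vertex. ∎

**Corollary 2.5.** *Let $\sigma$ be well-posed and regular on $[0,1]$, and let $\varepsilon>0$. One $\varepsilon$-cut yields a $C^1$ problem such that no uniformly close problem has points of Type 2 or 3. Under the extra hypothesis of Theorem 2.4, one new variable yields instead a $C^1$ problem without points of Type 4, whose value differs from $v$ by at most $\varepsilon$.*

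Proof. Points of Types 2 and 3 have a multiplier with $d-1$ positive components, and points of Type 4 have dependent active constraints [16, Definition 2.1]. Apply Theorems 2.3 and 2.4 and Lemma 1.4 a). ∎

## 3. Minimality of the number of cuts

**Theorem 3.1.** *Let $T$ be a compact metric space of dimension $p$, $1\le p<\infty$.*

a) *There is a nonempty, uniformly open set of well-posed problems in $p+1$ variables on which $\kappa\ge p$. For $T=[0,1]^p$ it contains a regular problem.*

b) *There is a well-posed problem in $2p+2$ variables with $\kappa=p+1$, whose solution set is the same segment for all $t$. No $p$ additional continuous inequalities of any kind make it well-posed and strongly stable.*

*In particular, the largest cut number of a well-posed problem on $T$ is exactly $\dim T+1$.*

Proof. Take $F_i^\pm$ from (T2). Choose continuous $\tau_i:T\to[0,1]$ with $\tau_i=0$ on $F_i^-$ and $\tau_i=1$ on $F_i^+$. On the cube take $\tau_i=t_i$.

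a) Consider the well-posed problem
$$\min\Big\{x_0+\sum_{i=1}^p(1-2\tau_i)x_i:\ \ x_0\ge0,\ \ -1\le x_i\le1\ \ (i=1,\dots,p)\Big\}.$$
On the cube it is regular. Indeed, the active constraints are independent and do not depend on $t$. The dual equations have a nonsingular Jacobian with respect to $t$ and the multiplier of $x_0\ge0$.

A feasible point with $cx\le v+\frac12$ has $x_i<0$ if $t\in F_i^-$, and $x_i>0$ if $t\in F_i^+$. If such a point has $x_1=\dots=x_p=0$, it satisfies the $2p$ box inequalities strictly. By Remark 1.2, both statements remain true for all uniformly close problems.

Suppose that $k$ sufficiently small cuts stabilize one of these problems. The new solution $x(t)$ is continuous, and $cx(t)\le v+\frac12$ by Lemma 1.6 a). By (T2) there is a $t$ with $x_1(t)=\dots=x_p(t)=0$. At most $k+1$ inequalities are active there, whereas strong stability requires $d=p+1$. So $k\ge p$.

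b) For $\tau\in[0,1]$ let
$$P(\tau)=\{(x',x'')\in\mathbb R^2:\ |x'|+\tau|x''|\le1,\ \ \tau|x'|+|x''|\le1\}.$$
This is a square for $\tau=0$, an octagon for $0<\tau<1$, and a diamond for $\tau=1$. Its vertices are of two kinds:

- the axial points $(\pm1,0)$ and $(0,\pm1)$, which are vertices exactly when $\tau>0$;
- the diagonal points $(\pm1,\pm1)/(1+\tau)$, which are vertices exactly when $\tau<1$.

Take variables $x_0$, $x_*$ and $x_i',x_i''$ for $i=1,\dots,p$. Minimize $x_0$ subject to $-1\le x_*\le1$ and $p$ blocks of eight inequalities each,
$$\pm x_i'\pm\tau_ix_i''\le x_0,\qquad \pm\tau_ix_i'\pm x_i''\le x_0 .$$
The problem is well-posed. Its solution set is the segment on which all variables except $x_*$ vanish.

Suppose that at most $p$ additional inequalities make it well-posed and strongly stable, with solution $x(t)$. If $x_0(t)=0$, then the weights $\frac12,\frac12$ on two opposite inequalities of one block form a short multiplier. Hence $x_0(t)>0$ for all $t$, and
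$$\pi_i(t)=\big(x_i'(t),x_i''(t)\big)/x_0(t)\in P(\tau_i(t))$$
is continuous.

Let $T_B$ be a nonempty set from Lemma 1.4 b). Of the $2p+2$ inequalities in $B$, at most $p$ are new and at most one is a bound on $x_*$. So at least $p+1$ come from the blocks, and two come from the same block $i$. These two are active and independent on $T_B$. Therefore $\pi_i(t)$ is a vertex of $P(\tau_i(t))$ for $t\in T_B$.

Thus $T$ is covered by closed sets $E_1,\dots,E_p$ such that $\pi_i$ is a vertex on $E_i$. Split $E_i$ into the part $E_i^+$ where this vertex is axial and the part $E_i^-$ where it is diagonal. The product of the two coordinates of $\pi_i$ vanishes on the first part and has modulus at least $\frac14$ on the second. So both parts are closed.

By the description of the vertices, $E_i^+$ misses $F_i^-$ and $E_i^-$ misses $F_i^+$. Hence there is a continuous $f_i$ equal to $1$ on $F_i^+\cup E_i^+$ and to $-1$ on $F_i^-\cup E_i^-$. By (T2) the functions $f_i$ have a common zero. It lies in no $E_i$, a contradiction.

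So $\kappa\ge p+1$, and Theorem 2.2 gives equality. ∎

**Remark 3.2.** Removing all of Types 2, 3 and 4 by small cuts may require $n$ cuts, even for one parameter.

Proof. Let $n\ge2$, and choose distinct $t_1,\dots,t_n\in(0,1)$. Minimize $\sum_j(t-t_j)x_j$ over $[-1,1]^n$ for $t\in[0,1]$. This problem is well-posed and regular.

Suppose that after adding sufficiently small cuts all solutions are of Type 1. Then the active set has $n$ elements and is locally constant, hence constant. The solution is near $(1,\dots,1)$ at $t=0$ and near $(-1,\dots,-1)$ at $t=1$, so no original inequality is active at both ends. All $n$ active inequalities are therefore cuts. ∎
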